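# On the Statistical Price of Computability in Robust PAC Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gourdeau, Lechner and Urner showed that requiring learners to be computable can make adversarially robust learning impossible. We show that it can also change the learning rate, and we determine the slowest rate that can result in the realizable setting. For thresholds on the rationals, we give a decidable perturbation type, with at most two points per set, under which the optimal expected robust risk is $O(1/n)$, while the optimum over computable learners is $\Theta(\log n/n)$. The lower bound covers improper learners. An oracle removes the logarithm if and only if it has PA degree, or equivalently solves the $\mathsf{TwoHalt}$ problem of Gourdeau et al. No slower rate is possible: for every class and decidable perturbation type, a computable learner with expected risk below $1/2$ at one sample size $k$ can be boosted to the rate $O(\frac kn\log(1+\frac nk))$, without evaluating the robust loss. For a fixed advantage over $1/2$, this is optimal in both $k$ and $n$. Finally, the logarithm disappears for all CPAC learnable classes when intersections of perturbation sets are also decidable, as they are for norm balls.

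## 1 Introduction

Computability can hurt a learner in two ways. It can rule out learning altogether, or it can leave learning possible but slower. In standard binary classification with improper learners, only the first effect is visible at the level of rates. A class that is computably PAC (CPAC) learnable is contained in a VC class with computable empirical risk minimization (Delle Rose et al., 2023), so the usual realizable rate $1/n$ is attained computably.

Gourdeau, Lechner and Urner (2024) brought computability to adversarially robust learning. They constructed CPAC learnable classes and decidable perturbation types for which robust learning is possible, but not by a computable learner. These impossibility results concern either the agnostic setting or proper learners. They leave open the case of improper learners on robustly realizable data, and they do not address rates. The statistical side has since been settled: a class of VC dimension $d$ has realizable rate $O(d/n)$ under every perturbation type (Montasser, 2026; Hanneke and Shaeiri, 2026). One might therefore expect that computable robust learning, when possible at all, is possible at rate $1/n$. We show that this is false, and find the rate that replaces it.

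As a warm-up, we identify two situations in which the rate $1/n$ survives. In the first, one can decide whether two perturbation sets intersect. Every CPAC learnable class is then robustly CPAC learnable, even agnostically. In particular, the improper impossibility result of Gourdeau et al. cannot be extended to norm balls. In the second, the learner has an oracle for $\mathsf{TwoHalt}$, a problem that they introduced to study proper learning.

We then give our main example. The class consists of thresholds, and each point has at most one perturbation other than itself. The best computable learner has rate exactly $\log n/n$. More generally, for every $k$ we obtain the rate $\frac kn\log(1+\frac nk)$, while an unrestricted learner has risk at most $1/(n+1)$. The lower bound persists under every oracle that fails to solve $\mathsf{TwoHalt}$.

Lastly, we prove that the example cannot be improved. For decidable perturbation types, every problem that is robustly CPAC learnable in the realizable setting is learnable at rate $O(\log n/n)$. The usual boosting arguments are unavailable here, because they evaluate the robust loss. We instead carry out the boosting inside the predictor, as it sweeps through the domain.

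### 1.1 Related Work

**Computable Learning.** CPAC learning was defined by Agarwal et al. (2020), and characterized by Sterkenburg (2022) and Delle Rose et al. (2023). Computability is known to increase sample complexity for *proper* learners (Delle Rose et al., 2023), and for learning the class of all computable functions (Soloveichik, 2008). Our lower bound concerns improper learners and a class of VC dimension one. Its recursion-theoretic step, Lemma 9, adapts the argument that bounded diagonally noncomputable functions have PA degree (Jockusch, 1989).

**Robust Learning.** Montasser et al. (2019, 2022) boost weak robust learners using the robust loss of their predictors. The later paper also shows the importance of intersections of perturbation sets, which define the edges of its global one-inclusion graph. The closest precursor of our construction is the lower bound of Montasser et al. (2021), who use thresholds to bound the number of attack queries needed when the perturbation type is unknown. Here the perturbation type is fixed and known. The halving argument behind our logarithm is related to the one for thresholds in transductive online learning (Ben-David et al., 1997; Hanneke et al., 2023).

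Our booster uses four known tools: weighted majority (Littlestone and Warmuth, 1994), filtering (Schapire, 1990), Nisan's minimax proof of the hard-core lemma (Impagliazzo, 1995), and the stability of mistake-driven learners (Bousquet et al., 2020; Montasser et al., 2021).

## 2 Problem Set-up

**Notation.** We write $\log$ for the binary logarithm and $W^{-i}$ for a sequence $W$ with its $i$-th entry deleted. For $n\ge k\ge1$, let
$$\rho_k(n)=\frac kn\log\Big(1+\frac nk\Big).$$
This quantity decreases in $n$ and is at least $k/n$.

**Computability.** Fix a standard enumeration $(T_e)_{e\in\mathbb N}$ of Turing machines. If $T_e(e)$ halts with output $0$ or $1$, we call that output $\beta(e)$. Otherwise $\beta(e)$ is undefined.

**Definition 1 (PA oracle).** An oracle is *PA* if it computes a total function $g:\mathbb N\to\{0,1\}$ with $g(e)\ne\beta(e)$ whenever $\beta(e)$ is defined.

The empty oracle is not PA, since a computable $g$ with index $e$ has $g(e)=\beta(e)$. The halting problem is PA, and so are some oracles that do not compute it (Jockusch and Soare, 1972). Appendix A recalls $\mathsf{TwoHalt}$ and checks that the oracles solving it are exactly the PA oracles.

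**Adversarial robustness.** The domain is $\mathbb N$, and $\mathcal H$ is a nonempty class of binary functions on it. We also use the domain $\mathbb Q$ through a fixed computable bijection, and call the natural number assigned to a rational its *index*.

A perturbation type $\mathcal U$ assigns to each $x$ a set $\mathcal U(x)\ni x$. It is *decidably representable* (DR) if the relation $z\in\mathcal U(x)$ is decidable, and *RER* if this relation is recursively enumerable. The robust loss and risk are
$$\ell^{\mathcal U}(h,x,y)=\mathbf 1[\exists z\in\mathcal U(x):h(z)\ne y],\qquad \mathsf R_{\mathcal U}(h;D)=\mathbb E_{(x,y)\sim D}\,\ell^{\mathcal U}(h,x,y).$$
A distribution $D$ is *realizable* if $\inf_{h\in\mathcal H}\mathsf R_{\mathcal U}(h;D)=0$. A sample is *realizable* if some $h\in\mathcal H$ has robust loss zero on all its examples. As the domain is countable, every finite sample from the support of a realizable distribution is realizable.

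**Computable robust learnability.** Learners may be improper unless we say otherwise.

**Definition 2 (Learners and rates).** A *learner* is a partial map $(S,z)\mapsto\mathcal A(S)(z)\in\{0,1\}$ that is defined whenever $S$ is realizable. It is *computable* (from an oracle) if this map is partial computable (from that oracle). Its *rate* is
$$\mathrm{err}_n(\mathcal A)=\sup_{D\text{ realizable}}\ \mathbb E_{S\sim D^n}\,\mathsf R_{\mathcal U}(\mathcal A(S);D).$$

A learner meets the realizable robust PAC guarantee exactly when $\mathrm{err}_n\to0$. Allowing divergence on non-realizable samples only strengthens our lower bounds. The computable learners that we construct halt on all inputs, provided that any learner they call does. Their outputs then form a recursively enumerable set of total programs, as Gourdeau et al. require.

**Useful facts.** Call $i$ a *leave-one-out mistake* of $\mathcal A$ on $W=((x_j,y_j))_j$ if $\ell^{\mathcal U}(\mathcal A(W^{-i}),x_i,y_i)=1$. The first fact follows from exchangeability.

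**Fact 3** (Haussler et al., 1994). *The expected risk of $\mathcal A$ on $n$ examples from $D$ equals the expected number of leave-one-out mistakes on $W\sim D^{n+1}$, divided by $n+1$.*

The *effective VC dimension* of $\mathcal H$ is the least $d$ for which there is a *witness*: a computable function that maps any $d+1$ distinct points to a labelling that no $h\in\mathcal H$ realizes.

**Fact 4** (Sterkenburg, 2022; Delle Rose et al., 2023). *A class is agnostically CPAC learnable if and only if its effective VC dimension is finite.*

**Fact 5.** *Let $\mathcal H$ have VC dimension at most $d$, and let $\mathcal U$ be arbitrary.*

*(a) (Hanneke and Shaeiri, 2026, Section 1.1.) Fix a rule that maps each realizable multiset of examples to a member of $\mathcal H$ with robust loss zero on it. Consider the learner that takes the majority vote of this rule over all subsamples. It makes at most $60d$ leave-one-out mistakes on every realizable sample.*

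*(b) (Montasser et al., 2019; Hanneke and Shaeiri, 2026.) Suppose $m$ exceeds a bound that depends only on $d$. Then some learner, given $m$ examples from any distribution $D$, has risk at most $\inf_{h\in\mathcal H}\mathsf R_{\mathcal U}(h;D)+m^{-1/4}$ with probability at least $1-m^{-1/4}$.*

## 3 Warm-up: Two Conditions That Preserve the Rate

We say that $\mathcal U$ has *decidable overlaps* if it is DR and the relation $\mathcal U(x)\cap\mathcal U(x')\ne\emptyset$ is decidable. Examples include Hamming balls and edit-distance balls. So do $\ell_p$ balls of a fixed rational radius in $\mathbb Q^j$, for integer $p$ or $p=\infty$, since two such balls meet exactly when they contain the midpoint of their centres.

**Theorem 6.** *Let $\mathcal U$ have decidable overlaps and let $\mathcal H$ have effective VC dimension $d<\infty$. Then some computable learner has $\mathrm{err}_n\le2(60d+1)/n$. Moreover, $\mathcal H$ is $\mathcal U$-robustly CPAC learnable in the agnostic setting.*

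*Proof.* Assume $n\ge2$, and take two disjoint parts $S_1,S_2$ of the sample, each of size $m=\lfloor n/2\rfloor$. Let $N$ be the largest instance in $S_1$, and let $\mu$ be the $D$-mass of instances above $N$. By symmetry, $\mathbb E\mu\le1/(m+1)$.

Replace every example of $S_2$ whose instance exceeds $N$ by the first example of $S_1$. Given $S_1$, the result $S'$ is an i.i.d. sample from a distribution $D'$ within total variation distance $\mu$ of $D$. If $D$ is realizable, so is $D'$.

Compute a finite set $F$ containing $\{0,\dots,N\}$ and one point of each nonempty intersection $\mathcal U(x)\cap\mathcal U(x')$ with $x,x'\le N$. Put $\mathcal U_F(x)=\mathcal U(x)\cap F$. Let $\mathcal H_F$ consist of the labellings of $F$ that differ from the witness on every $d+1$ points. This class can be listed, has VC dimension at most $d$, and contains all restrictions of members of $\mathcal H$. Its optimal $\mathcal U_F$-robust risk on $D'$ is therefore at most $\inf_{h\in\mathcal H}\mathsf R_{\mathcal U}(h;D')$.

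For $g:F\to\{0,1\}$, define the computable predictor
$$f_g(z)=\mathbf 1\big[z\in\mathcal U(x)\text{ for some }x\le N\text{ such that }g\equiv1\text{ on }\mathcal U_F(x)\big].$$
We claim that $\ell^{\mathcal U}(f_g,x,y)\le\ell^{\mathcal U_F}(g,x,y)$ for $x\le N$. This is immediate for $y=1$. For $y=0$, suppose that $g\equiv0$ on $\mathcal U_F(x)$ and that $f_g$ equals $1$ somewhere on $\mathcal U(x)$. Then $\mathcal U(x)$ meets some $\mathcal U(x')$ with $x'\le N$ and $g\equiv1$ on $\mathcal U_F(x')$. But $F$ contains a common point of these two sets, a contradiction. Hence
$$\mathsf R_{\mathcal U}(f_g;D)\le\mathsf R_{\mathcal U_F}(g;D')+\mu.$$

In the realizable setting, obtain $g$ from $S'$ by applying Fact 5(a) to the finite problem $(\mathcal H_F,\mathcal U_F)$. The expected risk of $f_g$ is at most $(60d+1)/(m+1)$.

In the agnostic setting, search the finitely many learners for the finite problem at sample size $m$ for one with the guarantee of Fact 5(b). That guarantee is a first-order statement about the ordered field of reals, so it is decidable by Tarski's theorem. If no learner qualifies, output a constant. Once $m$ exceeds a bound depending only on $d$, the search succeeds. The excess risk of $f_g$ is then at most $m^{-1/4}+2\mu$ with probability at least $1-m^{-1/4}$. Markov's inequality for $\mu$ completes the proof. ∎

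**Proposition 7.** *Let $\mathcal U$ be RER and let $\mathcal H$ have effective VC dimension $d<\infty$. Every PA oracle computes a learner with $\mathrm{err}_n\le60d/(n+1)$.*

*Proof.* Let $\widehat{\mathcal H}\supseteq\mathcal H$ consist of all functions that differ from the witness on every $d+1$ points. Its VC dimension is at most $d$. By Facts 3 and 5(a), it suffices to compute, from a realizable multiset $S$, a member of $\widehat{\mathcal H}$ with robust loss zero on $S$.

Call a finite binary string *dead* if it is not a prefix of such a function. By compactness, the dead strings are recursively enumerable, uniformly in $S$. Given a string $\sigma$ that is not dead, let $e$ be a program that searches for a bit $b$ with $\sigma b$ dead and outputs $b$. For $g$ as in Definition 1, the string $\sigma g(e)$ is not dead. Iterating from the empty string computes the desired function. ∎

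Thus a realizable, improper lower bound for a CPAC learnable class and a DR perturbation type must use undecidable overlaps. It also cannot proceed by showing that every successful learner computes the halting problem.

## 4 Computability Can Cost a Logarithm

In this section, $\mathcal H$ is the class of thresholds $h_\theta(z)=\mathbf 1[z\le\theta]$ on $\mathbb Q$, with $\theta\in\mathbb Q\cup\{-\infty\}$. It has effective VC dimension one and computable empirical risk minimization.

**Theorem 8.** *For every integer $k\ge1$ there is a perturbation type $\mathcal U_k$ such that:*

*(i) $\mathcal U_k$ is DR and $|\mathcal U_k(x)|\le2$ for all $x$;*

*(ii) some proper learner has $\mathrm{err}_n\le1/(n+1)$, and every PA oracle computes a learner with $\mathrm{err}_n\le60/(n+1)$;*

*(iii) some computable learner has $\mathrm{err}_n\le6\rho_k(n)$ for all $n\ge k$;*

*(iv) every learner that is computable, or computable from an oracle that is not PA, has $\mathrm{err}_n\ge\rho_k(n)/20$ for all $n\ge k$.*

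The idea is to place examples at the nodes of a binary tree, and to let a sequence of computations trace a path through it. An example on the path has a perturbation whose label is the next turn of the path. The learner must label that perturbation without knowing whether the relevant computation halts. Examples further down the path would reveal the turn, but they cannot yet be told apart from examples off the path. A tree with about $n$ nodes thus has about $\log n$ hard examples.

### 4.1 The construction

A *gadget* is a triple $(\kappa,r,\mathbf e)$ with $\kappa,r\ge1$ and $\mathbf e=(e_1,\dots,e_L)\in\mathbb N^L$, where $L=\kappa r$. List all gadgets computably and without repetition. The $a$-th gadget receives the interval $[3a,3a+3)$.

Let $V$ be the node set of a forest of $\kappa$ complete binary trees with $r$ levels each, so that $|V|=\kappa(2^r-1)$. Each internal node has a $0$-child and a $1$-child. Computably choose distinct rationals
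$$x_v^1\in(3a,3a+1),\qquad x_v^0\in(3a+2,3a+3)\qquad(v\in V).$$
An example *sits at* $v$ if its instance is $x_v^0$ or $x_v^1$.

The gadget runs for at most $L$ rounds. Round $t$ has a node $v_t$, an open interval $J_t$, and a point $z_t\in J_t$. Initially $v_1$ is the root of the first tree, $J_1=(3a+1,3a+2)$, and $z_1$ is the midpoint of $J_1$.

If $\beta(e_t)$ is undefined, round $t$ is the last. Otherwise put $b_t=\beta(e_t)$ and
$$J_{t+1}=\begin{cases}J_t\cap(z_t,\infty)&\text{if }b_t=1,\\ J_t\cap(-\infty,z_t)&\text{if }b_t=0.\end{cases}$$
If also $t<L$, the next round is defined as follows.

- The node $v_{t+1}$ is the $b_t$-child of $v_t$, or the root of the next tree if $v_t$ is a leaf.
- The point $z_{t+1}$ is the first rational in $J_{t+1}$ whose index exceeds both the index of $z_t$ and the running time of $T_{e_t}(e_t)$.

For $k\in\{1,2,\dots\}\cup\{\infty\}$, call a gadget *active* if $\kappa\le k$. For each round $t$ reached by an active gadget, set
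$$\mathcal U_k(x_{v_t}^b)=\{x_{v_t}^b,\,z_t\}\qquad(b=0,1).$$
All other points have $\mathcal U_k(x)=\{x\}$. Note that every $\theta\in J_{t+1}$ satisfies
$$h_\theta(x_v^b)=b\ \text{ for all }v,b,\qquad h_\theta(z_s)=b_s\ \text{ for all }s\le t.\tag{1}$$

*Proof of Theorem 8(i) and (ii).* No node is visited twice, so $\mathcal U_k$ is well defined and its sets have at most two points. Given a gadget and a number $j$, we can list all rounds whose point has index at most $j$, by running each machine for at most $j$ steps. Hence $\mathcal U_k$ is DR.

For (ii), output $h_\theta$, where $\theta$ is the largest perturbation of a positive example, or $-\infty$ if there is none. On a realizable sample, a negative example is never a leave-one-out mistake. A positive example is one only if it alone attains this maximum. Fact 3 gives the bound $1/(n+1)$. The claim about PA oracles is Proposition 7. ∎

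### 4.2 The lower bound

We first show that, against an oracle that is not PA, the turns of some gadget follow any prescribed strategy.

**Lemma 9.** *Let $O$ be an oracle that is not PA. Let $g_1,\dots,g_L$ be partial $O$-computable functions from $\mathbb N^L$ to $\{0,1\}$. Suppose that $g_t(\mathbf e)$ is defined whenever $\beta(e_1),\dots,\beta(e_{t-1})$ are defined. Then there is $\mathbf e$ such that, for all $t\le L$, $\beta(e_t)$ is defined and equals $g_t(\mathbf e)$.*

*Proof.* We show by induction on $t$ that every choice of $e_{t+1},\dots,e_L$ extends to a tuple satisfying the first $t$ equations. For $t=0$ there is nothing to prove.

Assume the claim for $t-1$, and fix $e_{t+1},\dots,e_L$. For $c\in\mathbb N$, search by dovetailing for an extension $\mathbf e(c)$ that has $t$-th entry $c$ and satisfies the first $t-1$ equations. This search is $O$-computable, and it halts by the induction hypothesis. So $c\mapsto g_t(\mathbf e(c))$ is a total $O$-computable function into $\{0,1\}$. Since $O$ is not PA, some $c$ has $\beta(c)=g_t(\mathbf e(c))$. The tuple $\mathbf e(c)$ then satisfies the first $t$ equations. ∎

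**Lemma 10.** *Let $\mathcal A$ be a learner for $(\mathcal H,\mathcal U_k)$ that is computable from an oracle $O$ that is not PA. Let $n,r,\kappa$ be positive integers with $\kappa\le k$, and put $M=\kappa(2^r-1)$. Then*
$$\mathrm{err}_n(\mathcal A)\ge\frac{\kappa r}{2M}\Big(1-\frac1M\Big)^n.$$

*Proof.* We may assume that $\mathcal A$ is total. Indeed, the perturbation sets are finite, so a sample is non-realizable exactly when some perturbation of a positive example is at least as large as some perturbation of a negative example. We can search for such a pair while running $\mathcal A$, and answer $0$ if the search finishes first.

Let $L=\kappa r$ and $p=(1-1/M)^n$. Consider a gadget $(\kappa,r,\mathbf e)$. For $y\in\{0,1\}^V$, let $D_y$ be uniform on the $M$ examples $(x_v^{y_v},y_v)$. If the gadget reaches round $t$, define
$$\phi_t(y)=\Pr_{S\sim D_y^n}\big[\text{no example of }S\text{ sits at }v_t,\ \text{and }\mathcal A(S)(z_t)\ne y_{v_t}\big].$$
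Let $y'$ be $y$ with coordinate $v_t$ flipped. A sample that avoids $v_t$ has the same probability under $D_y$ and $D_{y'}$, and its prediction at $z_t$ is wrong for exactly one of them. Thus
$$\phi_t(y)+\phi_t(y')=p.\tag{2}$$

When $b_1,\dots,b_t$ are defined, let $Y_t=\{y:y_{v_s}=b_s\text{ for all }s\le t\}$. Define $g_t(\mathbf e)$ to be the bit $b$ that maximizes the average of $\phi_1+\dots+\phi_t$ over
$$\{y\in Y_{t-1}:y_{v_t}=b\},$$
taking $b=0$ in a tie. These averages are rational numbers. They can be computed from $O$ as soon as $\beta(e_1),\dots,\beta(e_{t-1})$ have been found. By Lemma 9, we can therefore fix a gadget in which $b_t$ is defined and equals $g_t(\mathbf e)$ for every $t\le L$.

Let $\alpha_t$ be the average of $\phi_1+\dots+\phi_t$ over $Y_t$, with $\alpha_0=0$. Flipping coordinate $v_t$ preserves $Y_{t-1}$. By (2), the average of $\phi_1+\dots+\phi_t$ over $Y_{t-1}$ is thus $\alpha_{t-1}+p/2$. Since $Y_t$ is the half of $Y_{t-1}$ with the larger average, $\alpha_t\ge\alpha_{t-1}+p/2$. Hence some $y\in Y_L$ has
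$$\sum_{t=1}^L\phi_t(y)\ge\frac{Lp}2.$$

By (1), any rational $\theta\in J_{L+1}$ has robust risk zero on $D_y$. Each $t$ with $\mathcal A(S)(z_t)\ne y_{v_t}$ gives robust loss one on a different example of mass $1/M$. The expected risk on $D_y$ is therefore at least $Lp/(2M)$. ∎

*Proof of Theorem 8(iv).* Let $n\ge k$. Take $\kappa=k$ and the least $r$ with $M=k(2^r-1)\ge2n$. Then
$$r\ge\log(1+n/k),\qquad M<4n+k\le5n,\qquad(1-1/M)^n\ge1-n/M\ge1/2.$$
Lemma 10 gives $\mathrm{err}_n(\mathcal A)\ge kr/(20n)\ge\rho_k(n)/20$. ∎

The bound also holds with constant probability. With these parameters, the fraction of rounds in which $\mathcal A(S)$ errs has mean at least $1/4$. It is therefore at least $1/8$ with probability at least $1/7$, and the risk is then at least $\rho_k(n)/40$. So for $\delta<1/7$ and small $\epsilon$, computable learners need $\Omega(\frac k\epsilon\log\frac1\epsilon)$ examples.

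### 4.3 A matching computable learner

Given a sample $S$ and a point $z$, call a labelled point $(z',y)$ *visible* if, for some $(x,y)$ in $S$, either $z'=x$, or $z'\in\mathcal U_k(x)$ and the index of $z'$ is at most that of $z$. The learner labels $z$ by the first rule that applies.

1. If some $(z',1)$ with $z'\ge z$ is visible, output $1$. Otherwise, if some $(z',0)$ with $z'\le z$ is visible, output $0$.
2. If $z$ is the point $z_t$ of an active gadget, output the bit $b$ for which more examples of $S$ sit in the subtree of the $b$-child of $v_t$. Output $0$ in a tie or at a leaf.
3. Output $0$.

Listing rounds as in the proof of (i) shows that this learner is total and computable.

**Lemma 11.** *For finite $k$, this learner makes at most $4+2k\log(1+\frac{n+1}k)$ leave-one-out mistakes on any realizable sample of size $n+1$.*

Apart from a few exceptions, each mistake halves the number of examples below the current node. The proof is in Appendix B. By Fact 3, for $n\ge k$ the rate is at most $4/(n+1)+2\rho_k(n+1)\le6\rho_k(n)$. This proves (iii) and completes the proof of Theorem 8.

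Activating all gadgets gives an impossibility result that is realizable and improper at once.

**Corollary 12.** *The perturbation type $\mathcal U_\infty$ satisfies (i) and (ii) of Theorem 8. However, every learner computable from an oracle that is not PA has $\mathrm{err}_n\ge1/2$ for all $n\ge1$.*

*Proof.* The proofs of (i) and (ii) do not use that $k$ is finite. In Lemma 10, take $r=1$ and let $\kappa\to\infty$. ∎

## 5 No Slower Rate Is Possible

We return to arbitrary classes on $\mathbb N$.

**Theorem 13.** *Let $\mathcal U$ be DR. Suppose that a computable learner $\mathcal A$ has $\mathrm{err}_k(\mathcal A)\le\frac12-\gamma$ for some $k\ge1$ and rational $\gamma>0$. Then some computable learner $\mathcal B$ satisfies*
$$\mathrm{err}_n(\mathcal B)\le C\gamma^{-4}\rho_k(n)\qquad\text{for all }n\ge k,$$
*where $C$ is a universal constant.*

### 5.1 Boosting without evaluating the robust loss

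Let $g_1,\dots,g_N$ be total computable predictors, which we call *experts*, and let $W$ be a sample. We define a predictor $f_W$. Initially every expert has weight $1$ and every example of $W$ is unmarked. For $z=0,1,2,\dots$ in turn, do the following.

1. Let $v$ be the weighted majority of $g_1(z),\dots,g_N(z)$, with ties resolved to $0$. An example $(x,y)$ of $W$ *objects* if $z\in\mathcal U(x)$ and $y\ne v$.
2. Set $f_W(z)=1-v$ if some example objects, and $f_W(z)=v$ otherwise.
3. If an unmarked example objects, mark the first such example and update the weights. The update multiplies the weight of each expert with $g_j(z)=v$ by $1-\gamma/2$, and all other weights by $1+\gamma/2$.

Computing $f_W(z)$ takes $z+1$ iterations, so $f_W$ is total computable. The procedure never needs to know whether the last update has happened.

**Lemma 14.** *Let $W$ be realizable. Suppose that a distribution $\pi$ on the experts and a set $Z$ of examples satisfy*
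$$\mathbb E_{g\sim\pi}\,\ell^{\mathcal U}(g,x,y)\le\frac{1-\gamma}2\qquad\text{for all }(x,y)\notin Z.\tag{3}$$
*Let $M_Z$ be the number of entries of $W$ that lie in $Z$. Then the learner $W\mapsto f_W$ makes at most $4\gamma^{-2}(\ln N+M_Z)$ leave-one-out mistakes on $W$.*

*Proof.* We first show that every leave-one-out mistake is eventually marked in the run on $W$. Suppose that example $i$ is never marked. By induction on $z$, the runs on $W$ and $W^{-i}$ have the same weights, votes and marks. Let $z\in\mathcal U(x_i)$.

- If the vote at $z$ is $y_i$, then no example objects, by realizability.
- If the vote is not $y_i$, then example $i$ objects and is unmarked. So another objecting example is marked at $z$, and it is present in $W^{-i}$.

In both cases $f_{W^{-i}}(z)=y_i$. Thus $i$ is not a mistake.

It remains to bound the total number $M\le|W|$ of marks. An update never increases the total weight, because the experts whose weight decreases hold at least half of it. So no weight ever exceeds $N$.

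An expert loses weight only if it has robust loss one on the example being marked, and no example is marked twice. Averaging over $\pi$ and using (3), some expert loses weight at most $\frac{1-\gamma}2M+M_Z$ times. Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, the logarithm of its final weight is at least
$$\frac\gamma2(\gamma M-2M_Z)-\frac{\gamma^2}4M=\frac{\gamma^2}4M-\gamma M_Z.$$
This is at most $\ln N$, which gives the bound. ∎

The pair $(\pi,Z)$ occurs only in the analysis, so it need not be computable. The next lemma, proved in Appendix C, supplies a suitable pair.

**Lemma 15.** *Let $\mathcal A$ be as in Theorem 13, let $D$ be realizable, and let $S_1\sim D^m$ with $m\ge k$. Take as experts the predictors $\mathcal A(T)$ for the $\binom mk$ subsequences $T$ of $S_1$ of length $k$. Put $q=\lceil8\gamma^{-2}\ln(3m/k)\rceil$. Then there are $\pi$ and $Z$, depending on $S_1$ and on independent randomness, such that (3) holds and*
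$$\mathbb E\,D(Z)\le(2q+2)\frac km.$$

*Proof of Theorem 13.* If $k\le n<2k$, then $\rho_k(n)\ge1/2$ and any output will do. Otherwise let $m=\lfloor n/2\rfloor\ge k$, and take disjoint parts $S_1,S_2$ of the sample, each of size $m$. The learner $\mathcal B$ builds the experts of Lemma 15 from $S_1$ and outputs $f_{S_2}$.

Condition on $S_1$, $\pi$ and $Z$. For an independent $W\sim D^{m+1}$, the mean of $M_Z$ is $(m+1)D(Z)$. Also, $\ln N\le k\ln(3m/k)$. Fact 3 and Lemmas 14 and 15 therefore bound the expected risk by
$$\frac4{\gamma^2}\left(\frac{k\ln(3m/k)}{m+1}+(2q+2)\frac km\right).$$
Since $n/3\le m\le n/2$, this is at most $C\gamma^{-4}\rho_k(n)$. ∎

### 5.2 Optimality

Theorem 13 is optimal in $k$ and $n$ simultaneously. Under $\mathcal U_k$, the learner of Theorem 8(iii) has expected risk below $1/4$ with $200k$ examples. Boosting it gives the rate $O(\rho_k(n))$, and Theorem 8(iv) shows that no computable learner does better by more than a constant factor. We also obtain a dichotomy.

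**Corollary 16.** *For every class $\mathcal H$ and DR perturbation type $\mathcal U$, exactly one of the following holds.*

*(a) Every computable learner has $\mathrm{err}_n\ge1/2$ for every $n\ge1$.*

*(b) Some computable learner has $\mathrm{err}_n=O(\log n/n)$. In particular, its realizable sample complexity has a computable bound.*

*Both cases occur for thresholds, and the rate in (b) cannot be replaced by $o(\log n/n)$.*

*Proof.* If (a) fails, Theorem 13 gives the rate in (b), and Markov's inequality bounds the sample complexity. The last assertion follows from Corollary 12 and Theorem 8. ∎

## 6 Conclusion

Among realizable robust CPAC learnable problems with decidable perturbation types, the slowest optimal rate is exactly $\log n/n$. It already occurs for thresholds, where an unrestricted learner achieves $1/n$. The example needs undecidable overlaps between perturbation sets, and the oracles that remove its logarithm are exactly those that solve $\mathsf{TwoHalt}$. We have not determined which rates strictly between $1/n$ and $\log n/n$ can be optimal for computable learners of VC classes.

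## A $\mathsf{TwoHalt}$ and PA Oracles

A solver for $\mathsf{TwoHalt}$ receives a pair $(i,j)$. If exactly one of $T_i(i)$ and $T_j(j)$ halts, it must name that one. If neither halts, it must name one of them arbitrarily. If both halt, nothing is required.

Suppose that we have $g$ as in Definition 1. Given $(i,j)$, let $e$ be a program that runs both computations in parallel. It outputs $0$ if $T_i(i)$ finishes first and $1$ if $T_j(j)$ does. Naming $i$ exactly when $g(e)=1$ solves $\mathsf{TwoHalt}$.

Conversely, suppose that we have a solver. Given $e$, compute $i$ and $j$ such that $T_i(i)$ halts exactly when $\beta(e)=0$, and $T_j(j)$ halts exactly when $\beta(e)=1$. They do not both halt, so the solver answers. Set $g(e)=1$ if it names $i$, and $g(e)=0$ otherwise. This $g$ satisfies Definition 1.

## B Proof of Lemma 11

Let $h_\theta$ have robust loss zero on $W=((x_i,y_i))_{i=1}^{n+1}$. On any subsample of $W$, rule 1 agrees with $h_\theta$ whenever it applies. So errors occur only at points where rule 1 does not apply.

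Suppose that the learner trained on $W^{-i}$ errs at $x_i$ itself. Then $x_i$ is the unique largest positive instance of $W$, or the unique smallest negative one. This accounts for at most two mistakes.

For every other mistake $i$, the example sits at a node $v_t$ of an active gadget, and the error is at $z_t$. Call such a round *bad*. Since rule 1 does not apply at $z_t$, we have two constraints.

- No other example sits at $v_t$. So each bad round accounts for only one mistake.
- If $y_i=1$, no positive instance lies to the right of the gadget's interval. That interval therefore contains the largest positive instance of $W$. Likewise, if $y_i=0$, it contains the smallest negative instance. So at most two gadgets have bad rounds.

Fix one such gadget. We claim that every bad round $t$, except possibly the last, has $b_t$ defined and $h_\theta(z_t)=b_t$.

Let $t'>t$ be another bad round, with mistake $i'$. Since round $t'$ is reached, $b_t$ is defined. The example at $v_t$ belongs to $W^{-i'}$, and $z_t$ has a smaller index than $z_{t'}$. Hence $(z_t,h_\theta(z_t))$ is visible when the learner labels $z_{t'}$. If $b_t=1$ and $h_\theta(z_t)=0$, then $z_t<z_{t'}$ and rule 1 applies. If $b_t=0$ and $h_\theta(z_t)=1$, then $z_t>z_{t'}$ and rule 1 applies again. Both cases contradict the error at $z_{t'}$, which proves the claim.

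Let $c(v)$ count the examples of $W$ that sit in the subtree rooted at $v$. Give each leaf two imaginary children with count zero. In a bad round with $h_\theta(z_t)=b_t$, rule 2 outputs $1-b_t$. The deleted example sits at $v_t$, so its deletion does not change the counts of the two children. The $b_t$-child $u$ therefore has count at most that of its sibling, and
$$c(v_t)+1\ge2\,(c(u)+1).$$

Along a path, $c+1$ never increases and is always at least $1$. So a tree holding $n_j$ examples has at most $\log(1+n_j)$ such rounds. The gadget has at most $k$ trees, holding at most $n+1$ examples in total. By concavity, it has at most
$$1+k\log\Big(1+\frac{n+1}k\Big)$$
bad rounds. Summing over the two gadgets and adding the first two mistakes gives the lemma. ∎

## C Proof of Lemma 15

Let $\eta=2qk/m$. If $\eta\ge1$, take $Z$ to be the set of all examples, so that (3) is vacuous. Assume from now on that $\eta<1$.

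**A good mixture of training distributions.** Let $\mathcal P$ be the set of distributions $P$ with $P\le D/\eta$ pointwise. It is convex. It is also compact in $\ell_1$, being closed and dominated by a summable function. Every $P\in\mathcal P$ is realizable, since risks under $P$ are at most $1/\eta$ times those under $D$. Define, on the support of $D$,
$$\lambda_P(x,y)=\mathbb E_{T\sim P^k}\,\ell^{\mathcal U}(\mathcal A(T),x,y).$$
By assumption, $\mathbb E_P\lambda_P\le\frac12-\gamma$.

Let $\Lambda$ be the convex hull of the functions $\lambda_P$. The map $(P,\lambda)\mapsto\mathbb E_P\lambda$ is bilinear and continuous, and $\mathcal P$ is compact. The minimax theorem (Sion, 1958) therefore gives
$$\inf_{\lambda\in\Lambda}\ \max_{P\in\mathcal P}\ \mathbb E_P\lambda=\max_{P\in\mathcal P}\ \inf_{\lambda\in\Lambda}\ \mathbb E_P\lambda\le\frac12-\gamma.$$
So some finite mixture $\lambda=\sum_jw_j\lambda_{P_j}$ has $\mathbb E_P\lambda\le\frac12-\frac{3\gamma}4$ for all $P\in\mathcal P$. The set on which $\lambda>\frac12-\frac{3\gamma}4$ has $D$-mass less than $\eta$. Otherwise $D$ conditioned on that set would belong to $\mathcal P$ and violate this inequality.

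**A small set of experts.** Draw $T^{(1)},\dots,T^{(q)}$ independently from $\sum_jw_jP_j^k$. Let $\pi$ be uniform on the list $\mathcal A(T^{(1)}),\dots,\mathcal A(T^{(q)})$. Let $Z_0$ be the set of examples whose average robust loss under $\pi$ exceeds $(1-\gamma)/2$.

By Hoeffding's inequality, an example with $\lambda\le\frac12-\frac{3\gamma}4$ belongs to $Z_0$ with probability at most $\exp(-q\gamma^2/8)\le k/m$. Hence
$$\mathbb E\,D(Z_0)\le\eta+\frac km.$$

**Finding these experts in the sample.** Extend $S_1$ to an infinite i.i.d. sequence from $D$, and generate the $T^{(i)}$ in one pass over it. For each $i$, draw $j$ according to the weights $w$. Then continue the scan, accepting an example $\xi$ with probability $\eta P_j(\xi)/D(\xi)\le1$, until $k$ examples have been accepted.

Whatever happened earlier, a scanned example is accepted with probability $\eta$, and an accepted example has law $P_j$. So the $T^{(i)}$ have the required joint law. They are all subsequences of $S_1$ except on an event of probability
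$$\Pr[\mathrm{Bin}(m,\eta)<qk]\le\exp(-qk/4)\le\frac km,$$
by the Chernoff bound and $m\eta=2qk$.

On that exceptional event, let $Z$ be the set of all examples, and replace $\pi$ by any distribution on the experts. Otherwise let $Z=Z_0$. Then (3) always holds, and
$$\mathbb E\,D(Z)\le\eta+\frac{2k}m=(2q+2)\frac km.\qquad∎$$
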